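# ASYMPTOTIC EXACTNESS AND TOUCH POINTS IN A POSTERIORI ERROR ESTIMATION FOR CONSTRAINED OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A control-affine system of ordinary differential equations, with quadratic goal functional and pointwise bounds on state and control, is discretized by the finite element method of Kraft and Larsson. The error in the goal functional is shown to equal an explicit elementwise estimator, up to $o(h^2)$ and a term caused by atoms of the state multiplier at touch points. Without such atoms the estimator is asymptotically exact, provided the leading error coefficient is nonzero. We assume smooth data, a positive definite control weight, a unique normal solution, and either linear dynamics or a unique multiplier. The meshes are quasi-uniform with a limiting step size profile, and the multipliers must not charge the end points or the irregular points of the profile. The order of the state constraint and the contact sets are arbitrary, and no second order sufficient condition is used. An example shows that the touch point term cannot be removed.

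## 1. INTRODUCTION

We study the error in the goal functional when an optimal control problem with state and control constraints is discretized by finite elements in time. Our aim is to compute this error, with its sign and leading constant, from a single discrete solution.

Kraft and Larsson [12, Theorem 4.2] represent the error for linear dynamics by dual weighted residuals, building on [1, 17]. Their weights and their remainder contain the exact solution. To obtain an estimator they substitute a solution from a finer mesh and drop the remainder, and neither step is estimated. They also assume that the multipliers of the constraints are continuous, whereas the multiplier of a state constraint is in general a measure.

Representations with measure multipliers are known for elliptic problems [2, 9, 10], but they too contain the exact solution. Approximating the weights can make an estimator unreliable [14], and the two-sided bounds of [8] rest on a saturation assumption. The result closest to ours is due to Karlsson, Larsson, Sandberg, Szepessy and Tempone [11, Theorem 2.4], who find a computable leading error term for the symplectic Euler method. They need a $C^2$ Hamiltonian, a $C^3$ value function and an assumed convergence rate for the adjoint, and they have no state constraints. The recent solver [13] uses their error density after smoothing the Hamiltonian. The a priori estimates for Euler's method in [3, 7] concern state constraints of first order, under second order conditions.

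We prove that
$$\mathcal J(x,u)-\mathcal J(x_h,u_h)=\eta_h+O(\kappa h^2)+o(h^2),$$
with explicit constants in the middle term. The estimator $\eta_h$ requires no further solve, and $\kappa$ is a weighted sum of the atoms of the state multiplier at touch points. Other singularities of the multiplier do not contribute to $\kappa$. When the multiplier is unique the result covers nonlinear control-affine dynamics; nonlinear problems were left open in [12]. For linear dynamics we also compute $\kappa$ asymptotically. In contrast to the identity in [12], our result is asymptotic, and it needs differentiable data and the assumptions (A1)–(A3) below.

The proof uses one averaging operator to carry the discrete solution to the continuous problem and the exact solution to the discrete problem. The operator is a quasi-interpolant of Carstensen's type [5], used for constrained controls in [15]. We also use the convex hull property of B-splines [6], and the principle of perturbation analysis that multipliers of nearby problems bound differences of optimal values [4, Chapter 4].

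Section 2 describes the problem and its multipliers. Section 3 contains the discretization and the auxiliary estimates. The error formula is proved in Section 4, and Section 5 gives the example. Section 6 discusses what remains open.

## 2. AN OPTIMAL CONTROL PROBLEM

**2.1. Setting of the problem.** We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean scalar product and norm, $\|v\|_R^2=(v,Rv)$, and $\|\cdot\|_p$ for the norm of $L^p(0,T)$. A prime on a function of time denotes its total derivative. For states in $\mathbb R^d$ and controls in $\mathbb R^m$ let
$$f(t,x,u)=f_0(t,x)+B(t,x)u,\qquad g(x)=\tfrac12(\|x\|^2-r_x^2),$$
$$\ell(t,x,u)=\tfrac12\|x-\bar x(t)\|_{Q(t)}^2+\tfrac12\|u-\bar u(t)\|_{R(t)}^2,$$
$$\mathcal J(x,u)=\tfrac12\|x(0)-\bar x_0\|_{Q_0}^2+\tfrac12\|x(T)-\bar x_T\|_{Q_T}^2+\int_0^T\ell(t,x,u)\,dt .$$
The functions $f_0,B,\partial_xf_0,\partial_xB,Q,R,\bar x,\bar u$ are $C^1$. The weights are symmetric, $Q_0,Q_T,Q(t)\ge0$, and $R(t)\ge\nu I$ with $\nu>0$. Given $r_x,r_u>0$ and binary diagonal matrices $I_0,I_T$, set
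$$\mathcal W=\{y\in H^1: I_0y(0)=x_0,\ I_Ty(T)=x_T\},\qquad \mathcal K=\{v\in L^2:\|v\|\le r_u\text{ a.e.}\}.$$
Let $\mathcal W_0$ be the corresponding space with zero boundary data. The problem is
$$\text{minimize }\mathcal J(x,u)\text{ over }\mathcal W\times\mathcal K\quad\text{subject to}\quad x'=f(t,x,u),\quad g(x)\le0. \tag{2.1}$$
Its value is denoted by $\mathcal J_*$. The *linear case* is $f=A(t)x+B(t)u$.

**2.2. Lagrange framework.** Define
$$H(t,x,u,z)=\ell(t,x,u)-(z,f(t,x,u)),\qquad \mathcal L(y,v,z)=\mathcal J(y,v)+\int(z,y'-f(t,y,v))\,dt.$$
At a solution $(x,u)$ the Fritz John conditions hold: there are $\alpha\ge0$, $z\in L^2$ and a measure $\mu\ge0$ on $[0,T]$, not all zero, with
$$\begin{aligned}
\alpha\,\partial_x\mathcal J(x,u)\varphi+\int(z,\varphi'-f_x\varphi)\,dt+\int(x,\varphi)\,d\mu&=0&&\forall\varphi\in\mathcal W_0,\\
\int(\alpha R(u-\bar u)-B^{\mathrm T}z,v-u)\,dt&\ge0&&\forall v\in\mathcal K,\\
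\int g(x)\,d\mu&=0.
\end{aligned}\tag{2.2}$$
The solution is *normal* if $\alpha=0$ forces $z=0$ and $\mu=0$. A *multiplier* is a pair $(z,\mu)$ that satisfies (2.2) with $\alpha=1$. We assume:

**(A1)** Problem (2.1) has exactly one solution $(x,u)$, and it is normal.

**(A2)** We are in the linear case, or the multiplier is unique.

For any multiplier, $z$ has bounded variation, and on $(0,T)$
$$dz=H_x\,dt+x\,d\mu,\qquad H_u+\lambda u=0,\qquad \lambda\ge0,\qquad\lambda(r_u-\|u\|)=0. \tag{2.3}$$
Here $\lambda=\|H_u\|/r_u=-(H_u,u)/r_u^2$ is the multiplier of the control bound.

**Remark 2.1.** In the linear case with positive definite weights, as in [12], both assumptions follow from Slater's condition. By this we mean that some feasible pair has $\|x^\circ\|_\infty<r_x$ and $\|u^\circ\|_\infty<r_u$, and that solutions of the unconstrained state equation attain all boundary data.

Indeed, the solution is unique by strict convexity. If $\alpha=0$, then $\varphi=x^\circ-x$ gives
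$$\int(B^{\mathrm T}z,u^\circ-u)\,dt+\int(x,x^\circ-x)\,d\mu=0.$$
The two terms are at most $-c\|B^{\mathrm T}z\|_1$ and $-c\mu([0,T])$ with $c>0$, so $B^{\mathrm T}z=0$ and $\mu=0$. Every $L^2$ function has the form $\varphi'-A\varphi-Bv$ with $\varphi\in\mathcal W_0$ and $v\in L^2$. Hence $z=0$.

## 3. THE DISCRETE OPTIMAL CONTROL PROBLEM

**3.1. The finite element method.** Let $0=t_0<\dots<t_N=T$, $J_n=(t_{n-1},t_n)$, $h_n=|J_n|$ and $h=\max h_n$. Put $\theta_h=h_n/h$ on $J_n$. We consider a sequence of meshes with $h\to0$ and assume:

**(A3)** The functions $\theta_h$ have a common positive lower bound. There is a closed Lebesgue null set $Z\supset\{0,T\}$ such that, on $\Omega=[0,T]\setminus Z$, they converge locally uniformly to a continuous function $\theta$. Every multiplier satisfies $\mu(Z)=0$.

For example, (A3) holds for uniform meshes, and for their images under a fixed $C^1$ diffeomorphism, if the state constraint is inactive at $0$ and $T$. Assumptions (A1)–(A3) are in force from now on.

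Let $\mathcal U_h$ and $\mathcal V_h$ be the continuous piecewise linear functions with values in $\mathbb R^m$ and $\mathbb R^d$. The hat functions are $\varphi_0,\dots,\varphi_N$, and $i_h$ is nodal interpolation. The function $Py$ equals the mean of $y$ on each $J_n$ and, for continuous $y$, keeps the values $y(0)$ and $y(T)$. With $\mathcal K_h=\mathcal K\cap\mathcal U_h$, the discrete problem is
$$\text{minimize }\mathcal J(Py,v)\text{ over }\mathcal W\times\mathcal K_h\quad\text{subject to}\quad y'=f(t,Py,v),\quad g(Py)\le0. \tag{3.1}$$
We denote its value by $\mathcal J_h$ and any global minimizer by $(y_h,u_h)$, and we put $x_h=Py_h$.

In the linear case this is the method of [12]. To see this, take a piecewise constant $x_h$ with separate end values and define
$$y_h(t)=x_h(0)+\int_0^tf(s,x_h,u_h)\,ds.$$
The Galerkin state equation of [12] then reads
$$\int(y_h-x_h,\varphi')\,dt+(x_h(T)-y_h(T),\varphi(T))=0\qquad\forall\varphi\in\mathcal V_h,$$
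which means that $x_h=Py_h$.

The optimality conditions for (3.1) are (2.2) with $x_h,u_h,\mathcal K_h$ in place of $x,u,\mathcal K$, and with $P\varphi$ in place of each undifferentiated $\varphi$. In a discrete multiplier $(z_h,\mu_h)$, the measure consists of a piecewise constant density $\sigma_h\ge0$ and masses at $0$ and $T$. Moreover,
$$z_h\in\mathcal V_h,\qquad z_h'=PH_x(t,x_h,u_h,z_h)+\sigma_hx_h .$$

We write $\psi_h\rightrightarrows\psi$ if the $\psi_h$ are uniformly bounded and converge locally uniformly on $\Omega$ to a function $\psi$ that is continuous there. On $J_n$ we put $\beta(t)=(t-t_{n-1})(t_n-t)$. Its mean is $h_n^2/6$, and
$$i_h\|w\|^2-\|w\|^2=\beta\|w'\|^2\qquad\forall w\in\mathcal U_h. \tag{3.2}$$

**3.2. An averaging operator.** With $m_n=\int\varphi_n\,dt$, define
$$E_nw=\frac1{m_n}\int\varphi_nw\,dt,\qquad Sw=\sum_{n=0}^N\varphi_nE_nw,\qquad \hat y(t)=y(0)+\int_0^tS(y')\,ds .$$
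The operator $S$ is self-adjoint on $L^2$, satisfies $0\le S\le I$, converges strongly to $I$, and maps $\mathcal K$ into $\mathcal K_h$.

Let $F_n(t)=m_n^{-1}\int_0^t\varphi_n\,ds$, $F_{-1}=1$ and $F_{N+1}=0$. The functions $\Lambda_n=F_{n-1}-F_n$, $0\le n\le N+1$, are the quadratic B-splines. They are nonnegative and sum to one. Only $\Lambda_{n-1},\Lambda_n,\Lambda_{n+1}$ are nonzero on $J_n$. In the interior of a uniform mesh their values at $t_{n-1}+sh_n$ are
$$\tfrac12(1-s)^2,\qquad\tfrac12+s(1-s),\qquad\tfrac12s^2. \tag{3.3}$$
By (A3), these values hold up to $o(1)$ on compact subsets of $\Omega$.

Let $Y_0,\dots,Y_{N+1}$ be the values of $Py$, including the two end values. Integration by parts gives $\int\varphi_ny'\,dt=Y_{n+1}-Y_n$ and, for $w\in BV$, $E_nw-E_{n-1}w=\int\Lambda_n\,dw$. Therefore
$$\hat y=\sum_{n=0}^{N+1}\Lambda_nY_n,\qquad (Sw)'|_{J_n}=\frac1{h_n}\int\Lambda_n\,dw. \tag{3.4}$$
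Thus $\hat y$ has the same end values as $y$, and $g(Py)\le0$ implies $g(\hat y)\le0$. Also, $S$ is uniformly bounded on $BV$ and on $H^1$.

The effect of averaging is measured by
$$c_h(w_1,w_2)=h^{-2}\int(w_1,w_2-Sw_2)\,dt=h^{-2}\sum_n\int\varphi_n\,(w_1-E_nw_1,w_2-E_nw_2)\,dt$$
and by the seminorm $|w|_h=c_h(w,w)^{1/2}$.

**Lemma 3.1.** *(a) For $w_1\in BV$ and $w_2\in H^1$,*
$$c_h(w_1,w_2)=\int(Kw_2',dw_1).$$
*Here $K$ is an integral operator whose kernel is continuous, symmetric, nonnegative, at most $C/h$, and supported in $|s-t|\le2h$. If $w_h\to w$ in $L^2$, then $Kw_h\to\theta^2w/6$ in $L^2$. If the convergence is uniform and $w$ is continuous, then $Kw_h\rightrightarrows\theta^2w/6$.*

*(b) We have $\|w-Sw\|_2\le h|w|_h\le\|w\|_2$ and $|w|_h\le\|w'\|_2$. For $w\in\mathcal U_h$ we have $|w|_h^2\ge\frac1{18}\int\theta_h^2\|w'\|^2dt$.*

*(c) For fixed $w\in H^1$, $\|w-Sw\|_2=o(h)$ and $Sw\to w$ in $H^1$.*

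*(d) For $w\in H^1$,*
$$-c_h(Rw,w)+\frac1{2h^2}\int\|w-Sw\|_R^2\,dt\le-\frac\nu2|w|_h^2+C\|w\|_\infty|w|_h.$$

*Proof.* (a) The kernel is
$$c_h(1_{(s,T)},1_{(t,T)})=h^{-2}\sum_nm_nF_n(\min(s,t))\big(1-F_n(\max(s,t))\big),$$
and it has the stated properties. Let $\mathrm{id}(t)=t$ and $h_0=h_{N+1}=0$. Then $m_n=(h_n+h_{n+1})/2$ and $E_n\mathrm{id}=t_n+(h_{n+1}-h_n)/3$. Hence
$$K1(s)=h^{-2}\int_0^s(S\,\mathrm{id}-\mathrm{id})\,dt=\sum_nF_n(s)\frac{h_{n+1}^2-h_n^2}{6h^2}=\frac16\sum_n\Lambda_n(s)\frac{h_n^2}{h^2}.$$
So $K1\rightrightarrows\theta^2/6$, and $K$ has norm at most $1/6$ on $L^2$ and $L^\infty$. This gives the second limit. The first follows by density.

(b) The upper bounds follow from $0\le S\le I$ and (a). For piecewise linear $w$, each of the two hat functions on $J_n$ contributes at least $h_n^3\|w'\|^2/36$ to $h^2|w|_h^2$.

(c) For $w\in C^2$ we have $Sw-w=(S\,\mathrm{id}-\mathrm{id})w'+O(h^2)$, and $(S\,\mathrm{id}-\mathrm{id})/h\rightrightarrows0$. Density and (b) give the first claim. For the second, apply an inverse inequality to $Sw-i_hw$, whose $L^2$ norm is $o(h)$.

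(d) Put $\Delta=\sum_n\int\varphi_n\|w-E_nw\|_R^2\,dt$, so that $\Delta\ge\nu h^2|w|_h^2$. Jensen's inequality gives $\int\|w-Sw\|_R^2\,dt\le\Delta$. Furthermore,
$$h^2c_h(Rw,w)=\Delta+\sum_n\int\varphi_n\big((R-R(t_n))E_nw,\,w-E_nw\big)\,dt,$$
and the last sum has modulus at most $Ch^2\|w\|_\infty|w|_h$. □

**3.3. Comparison of optimal values.** We say that pairs $(z^h,\mu^h)$ with $\mu^h\ge0$ *converge* to a multiplier $(z,\mu)$ if $z^h\to z$ in $L^2$, $\mu^h\to\mu$ weakly\*, and
$$dz^h=\xi^h\,dt+x^h\,d\mu^h\quad\text{on }(0,T),$$
where $\xi^h$ is uniformly bounded, $\xi^h\to H_x$ in $L^2$, and $x^h\to x$ uniformly. Then $z^h$ is bounded in $BV$. If $\psi_h\rightrightarrows\psi$, then
$$\int\psi_h\,d\mu^h\to\int\psi\,d\mu,\qquad\int\psi_h\,dz^h\to\int\psi\,dz,\qquad\int\psi_h\,d(Sz^h)\to\int\psi\,dz. \tag{3.5}$$
The first two limits hold because $\mu(Z)=0$, so that small closed neighborhoods of $Z$ have small $\mu^h$-measure as $h\to0$. By (3.4), the third is the second applied to $\sum_{n=1}^N\Lambda_n(P\psi_h)|_{J_n}$.

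A sequence of pairs is called *approximating* if each subsequence has a further subsequence that converges to a multiplier. To treat (2.1) and (3.1) together, let $(\Pi,\mathcal K^\Pi,V)$ stand for either $(I,\mathcal K,\mathcal J_*)$ or $(P,\mathcal K_h,\mathcal J_h)$.

**Lemma 3.2.** *(a) Let $(w_h,v_h)\in\mathcal W\times\mathcal K^\Pi$ and $\rho_h=w_h'-f(t,\Pi w_h,v_h)$. Let $\gamma_h\in\Pi C[0,T]$ satisfy $g(\Pi w_h)\le\gamma_h$. Suppose that $\|\rho_h\|_2+\sup|\gamma_h|\to0$ and $\mathcal J(\Pi w_h,v_h)\to\mathcal J_*$. Then there is an approximating sequence, with $z^h\in\mathcal V_h$ if $\Pi=P$, such that for small $h$*
$$V\le\mathcal J(\Pi w_h,v_h)+\int(z^h,\rho_h)\,dt+\int\gamma_h\,d\mu^h+h^3. \tag{3.6}$$

*(b) For small $h$, problem (3.1) has minimizers, and each has a multiplier. For any choice of these, $y_h\to x$ uniformly, $u_h\to u$ in $L^2$, and $(z_h,\mu_h)$ is approximating.*

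*Proof.* (a) Choose $\varepsilon_h\to0^+$ with $\|\rho_h\|_2+\sup|\gamma_h|=o(\varepsilon_h)$. Allowing $V=\infty$, put
$$k_h=\min\{\varepsilon_h,\ V-\mathcal J(\Pi w_h,v_h)-h^3\}.$$
Minimize $\mathcal J(\Pi y,v)+k_hs$ over $\mathcal W\times\mathcal K^\Pi\times[0,1]$ subject to
$$y'=f(t,\Pi y,v)+s\rho_h,\qquad g(\Pi y)\le s\gamma_h.$$
The feasible set contains $(w_h,v_h,1)$. It is bounded in $H^1\times L^2\times\mathbb R$, and it is weakly closed because $f$ is affine in $v$. So there is a minimizer $(y^h,v^h,s^h)$. Its value is less than $V$, and therefore $s^h>0$.

We also have $\mathcal J(\Pi y^h,v^h)\le\mathcal J(\Pi w_h,v_h)+\varepsilon_h$. Every weak cluster point of $(y^h,v^h)$ therefore solves (2.1). By uniqueness, $y^h\to x$ uniformly and $v^h\rightharpoonup u$. Convergence of the costs and $R\ge\nu I$ give $v^h\to u$ in $L^2$.

We use the Fritz John rule in the following form; see [4, Section 3.1]. Suppose that $\xi$ locally minimizes a $C^1$ function $G_0$ on a closed convex subset $\mathcal C$ of a Banach space, subject to $C^1$ constraints $G_1=0\in\mathbb R^k$ and $G_2\in\mathcal D$, where $\mathcal D$ is a closed convex cone with interior. Then there is $(\alpha,l_1,l_2)\ne0$, with $\alpha\ge0$ and $l_2$ normal to $\mathcal D$ at $G_2(\xi)$, such that the derivative of $\alpha G_0+l_1G_1+l_2G_2$ at $\xi$ is nonnegative on $\mathcal C-\xi$.

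For small $h$ the linearized initial value problem is uniquely solvable, since for $\Pi=P$ it is a small perturbation of the one for $\Pi=I$. The implicit function theorem thus eliminates $y$, and the rule applies with $\xi=(y(0),v,s)$. Introducing the adjoint state, we obtain a nonzero triple $(\alpha^h,z^h,\mu^h)$ that satisfies the analogue of (2.2), with complementarity condition $\int(g(\Pi y^h)-s^h\gamma_h)\,d\mu^h=0$. Since $s$ may be decreased,
$$\alpha^hk_h\le\int(z^h,\rho_h)\,dt+\int\gamma_h\,d\mu^h. \tag{3.7}$$

Normalize by $\alpha^h+\|z^h\|_2+\mu^h([0,T])=1$. The adjoint equation
$$dz^h=\Pi(\alpha^h\ell_x-f_x^{\mathrm T}z^h)\,dt+\Pi y^h\,d\mu^h$$
bounds $z^h$ in $BV$. Along subsequences $\alpha^h$ converges, $z^h$ converges in $L^2$, and $\mu^h$ converges weakly\*, so the normalization survives. The limit satisfies (2.2); if $\Pi=P$, test the control inequality with $Sv$. Normality now gives $\liminf\alpha^h>0$, and division by $\alpha^h$ yields an approximating sequence. By (3.7), $k_h<\varepsilon_h$ for small $h$. Hence $V$ is finite, and (3.7) is (3.6).

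(b) Apply (a) with $\Pi=P$, the pair $(\hat x,Su)$ and $\gamma_h=0$. This gives $\mathcal J_h\le\mathcal J_*+o(1)$. The existence, compactness and normalization arguments above then apply to (3.1) itself. □

**3.4. Expansion of the Lagrangian.** Define
$$\Theta(w,v,z)=\int\big(H(t,w,v,z)-H(t,Pw,v,z)\big)\,dt.$$
The first two terms on the right of (3.6) add up to $\mathcal L(w_h,v_h,z^h)$ if $\Pi=I$, and to $(\mathcal L-\Theta)(w_h,v_h,z^h)$ if $\Pi=P$.

Let $w$ be bounded in $W^{1,\infty}$, $v\in\mathcal K_h$, and $z\in\mathcal V_h$ bounded in $BV$. The function $W(t)=\int_0^t(w-Pw)\,ds$ is $O(h^2)$ and vanishes at the nodes. Taylor's formula and integration by parts on each element give
$$\Theta=-\int(W,H_{xt}+H_{xu}v'-f_x^{\mathrm T}z')\,dt+\frac12\int\big(H_{xx}(w-Pw),w-Pw\big)\,dt+o(h^2), \tag{3.8}$$
with the partial derivatives taken at $(t,Pw,v,z)$. In particular, $|\Theta|\le Ch^2(1+\|v'\|_2)$.

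**Lemma 3.3.** *Let $y$ be bounded in $W^{1,\infty}$, $z$ bounded in $BV$, and $v\in\mathcal K\cap H^1$. Suppose that $\delta=y'-f(t,y,v)$ satisfies $\|\delta\|_\infty\le Ch$, and put $M=1+\|v'\|_2$. Then*
$$\mathcal L(\hat y,Sv,z)=\mathcal J(y,v)+\int(Sz,\delta)\,dt+h^2(\Sigma_1+\Sigma_2)+O(h^3M^2). \tag{3.9}$$
*Here, with coefficients evaluated at $(t,y,v,z)$, $\omega=f_t+f_xy'$ and $\Phi(t)=\int_0^tH_x\,ds$,*
$$\begin{aligned}
\Sigma_1&=c_h(\Phi,\delta)+\int(KH_x,\omega+Bv')\,dt+\int\big(K((B')^{\mathrm T}z),v'\big)\,dt-\int(K\omega,dz)+O(h^{1/2}M),\\
\Sigma_2&=-c_h(R(v-\bar u),v)+\frac1{2h^2}\int\|v-Sv\|_R^2\,dt.
\end{aligned}$$

*Proof.* The time derivative of $f(t,y,v)$ is $\omega+Bv'$, so $|y'|_h\le CM$ by Lemma 3.1(b). For $\Psi\in H^1$, integration by parts gives
$$\int(\Psi',\hat y-y)\,dt=h^2c_h(\Psi,y').$$
It follows that $\|\hat y-y\|_2\le Ch^2M$. Also $\|Sv-v\|_2\le hM$. Now
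$$\mathcal L(\hat y,Sv,z)-\mathcal J(y,v)=\int(z,Sy'-f)\,dt+\int\big(H(t,\hat y,Sv,z)-H(t,y,v,z)\big)\,dt.$$
The first integral is $\int(Sz,\delta)\,dt-h^2c_h(z,f)$. By Taylor's formula the second is
$$h^2c_h(\Phi,y')-h^2c_h(R(v-\bar u)-B^{\mathrm T}z,v)+\tfrac12\int\|v-Sv\|_R^2\,dt+O(h^3M^2).$$
By Lemma 3.1(a), $c_h(\Phi,y')$ equals the first two terms of $\Sigma_1$, and
$$c_h(B^{\mathrm T}z,v)-c_h(z,f)=\int(Kv',(B')^{\mathrm T}z)\,dt-\int(K\omega,dz)+\int\big(BKv'-K(Bv'),dz\big).$$
The bounds on the kernel and the Lipschitz continuity of $B$ give $\|BKv'-K(Bv')\|_\infty\le Ch^{1/2}\|v'\|_2$. □

For $(y,v)=(y_h,u_h)$ the first two terms on the right of (3.9) are
$$\mathcal J(y_h,u_h)+\int(Sz,\delta)\,dt=\mathcal J_h+\Theta(y_h,u_h,Sz). \tag{3.10}$$

**Lemma 3.4.** *We have $u\in H^1$ and $u_h\rightharpoonup u$ in $H^1$. Consequently $u_h\to u$ and $y_h'\to x'$ uniformly.*

*Proof.* Apply (3.6) with $\Pi=P$, the pair $(\hat y_h,Su_h)$ and $\gamma_h=0$. Its hypotheses hold by (3.4) and Lemma 3.2(b). With $M=1+\|u_h'\|_2$, formulas (3.8)–(3.10) yield
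$$0\le\Sigma_1+\Sigma_2+CM+ChM^2.$$
By Lemma 3.1, $|\Sigma_1|\le CM$ and $\Sigma_2\le-cM^2+CM$ with $c>0$. So $M$ is bounded for small $h$, and Lemma 3.2(b) identifies the limit. □

## 4. A POSTERIORI ERROR ESTIMATE

**4.1. Touch points.** Along the exact solution define the continuous functions
$$G=g(x),\qquad a=\|x'\|^2+(x,f_t+f_xx'),\qquad b=B^{\mathrm T}x.$$
Then $G\in H^2$ and $G''=a+(b,u')$. We call $\tau\in(0,T)$ a *touch point* if $G(\tau)=0$, $a(\tau)<0$, and one of the following holds:

1. $b(\tau)=0$. Such a touch point is called *ordinary*.
2. $\|u(\tau)\|=r_u$ and $b(\tau)$ is a nonzero multiple of $u(\tau)$.

For a multiplier $(z,\mu)$ put
$$\kappa=\sum_{\text{touch points }\tau\in\Omega}\theta(\tau)^2\,|a(\tau)|\,\mu(\{\tau\}),$$
and let $\kappa_0\le\kappa$ be the same sum over the ordinary touch points.

**Lemma 4.1.** *There are at most countably many touch points. With $q=B^{\mathrm T}H_x+(B')^{\mathrm T}z-R'(u-\bar u)+R\bar u'$,*
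$$\kappa=\int\theta^2\big((q,u')-\|u'\|_R^2-\lambda\|u'\|^2\big)\,dt-\int\theta^2a\,d\mu. \tag{4.1}$$

*Proof.* Let $\mu=\sigma\,dt+\mu_s$ be the Lebesgue decomposition. By (2.3), $\lambda\in BV$ and
$$u\,d\lambda+\lambda u'\,dt=(q-Ru')\,dt+b\,d\mu. \tag{4.2}$$
We have $\lambda=0$ on the open set $\{\|u\|<r_u\}$, and $(u,u')=0$ almost everywhere on its complement. Also $G''=0$ almost everywhere on $\{G=0\}$, so $\sigma(b,u')=-\sigma a$. Multiplying the absolutely continuous part of (4.2) by $u'$, we get
$$(q,u')-\|u'\|_R^2-\lambda\|u'\|^2=\sigma a.$$
The right side of (4.1) is therefore $-\int\theta^2a\,d\mu_s$.

The singular part of (4.2) shows that, at $\mu_s$-almost every $\tau$, either $b(\tau)=0$, or $\|u(\tau)\|=r_u$ and $b(\tau)$ is a multiple of $u(\tau)$. Consider any interior point with this property and with $G(\tau)=0$. Then $G'(\tau)=0$. Write
$$G'(t)=\big(x(t),f(t,x(t),u(\tau))\big)+\big(b(t),u(t)-u(\tau)\big).$$
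The first term has derivative $a(\tau)$ at $\tau$. Since $b$ is Lipschitz and $u$ is continuous,
$$G(\tau+s)=\tfrac12a(\tau)s^2+\int_\tau^{\tau+s}\big(b(\tau),u(t)-u(\tau)\big)\,dt+o(s^2). \tag{4.3}$$
The integrand has a fixed sign, because $\|u\|\le r_u$. So the integral is nonnegative on one side of $\tau$ and nonpositive on the other. The first side and $G\le0$ give $a(\tau)\le0$. If $a(\tau)<0$, the other side shows that $\tau$ is isolated from that side in $\{G=0\}$. A subset of the line has only countably many such points, and (4.1) follows. □

There are no touch points under the usual independence condition for first order constraints, namely that at contact times $b\neq0$, and $b,u$ are independent if $\|u\|=r_u$. By (4.3), interior points of boundary arcs are never touch points. Neither are entry and exit points with $b=0$, where constraints of higher order typically produce atoms.

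**4.2. An error representation formula.** Put $\lambda_h=\|H_u(t,x_h,u_h,z_h)\|/r_u$. The estimator is
$$\eta_h=\sum_{n=1}^N\int_{J_n}\Big(H(t,y_h,u_h,z_h)-H(t,x_h,u_h,z_h)+\frac{\sigma_h}2\|y_h-x_h\|^2-\frac{h_n^2}{12}\lambda_h\|u_h'\|^2\Big)dt. \tag{4.4}$$
To describe its limit, we associate with a multiplier $(z,\mu)$ the numbers
$$X=\int\theta^2\|x'\|^2d\mu,\qquad U=\int\theta^2\lambda\|u'\|^2dt,\qquad\mathcal E=\mathcal E_0+\frac X{24}-\frac U{12},$$
$$\mathcal E_0=\frac1{12}\int\theta^2\big(H_{xt}+\tfrac12H_{xx}x'+H_{xu}u',\,x'\big)\,dt-\frac1{12}\int\theta^2(f_xx',dz).$$

**Theorem 4.2.** *Assume (A1)–(A3). Every subsequence of the meshes has a further subsequence along which $(z_h,\mu_h)$ converges to a multiplier $(z,\mu)$. Along any such subsequence,*
$$\frac{5\kappa_0}{24}-\frac\kappa6-o(1)\le\frac{\mathcal J(x,u)-\mathcal J(x_h,u_h)}{h^2}-\mathcal E\le\frac\kappa6+o(1), \tag{4.5}$$
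$$\frac{5\kappa_0}{24}-\frac\kappa6-o(1)\le\frac{\mathcal J(x,u)-\mathcal J(x_h,u_h)-\eta_h}{h^2}\le\Big(\frac16+\frac{\|\lambda\|_\infty}\nu\Big)\kappa+o(1), \tag{4.6}$$
$$\int\theta_h^2\|u_h'-u'\|^2dt\le\frac{12\kappa}\nu+o(1). \tag{4.7}$$

*Proof.* The first assertion is Lemma 3.2(b). Fix such a subsequence and put $e_h=u_h-u$.

In every use of (3.6) we may assume that $(z^h,\mu^h)$ converges to this same $(z,\mu)$. This is automatic if the multiplier is unique. In the linear case, convexity gives (3.6) directly, with $(z^h,\mu^h)=(z,\mu)$ for $\Pi=I$ and $(z^h,\mu^h)=(z_h,\mu_h)$ for $\Pi=P$.

*Step 1: limits of the expansions.* Suppose that $w_h\to x$ in $W^{1,\infty}$, that $v_h\in\mathcal K_h$, and that $v_h\rightharpoonup u$ in $H^1$. Let $\tilde z^h$ be $Sz^h$, or $z^h$ itself if $z^h\in\mathcal V_h$. We claim that
$$h^{-2}\Theta(w_h,v_h,\tilde z^h)\to\mathcal E_0. \tag{4.8}$$
If $\bar t_n$ is the midpoint of $J_n$, then uniformly on the elements
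$$w_h-Pw_h=(t-\bar t_n)x'+o(h),\qquad W=-\tfrac12\beta x'+o(h^2).$$
In (3.8), the derivatives $v_h'$ and $(\tilde z^h)'$ are piecewise constant and bounded in $L^2$ and $L^1$, respectively. The coefficients $H_{xt},H_{xu},H_{xx}$ converge in $L^2$, and $f_x$ converges uniformly to a continuous function. Their products with the factors $x'$ thus differ from their element means by $o(1)$ in these norms. We may therefore replace $\beta$ and $(t-\bar t_n)^2$ by their means $h_n^2/6$ and $h_n^2/12$. Weak convergence and (3.5) give (4.8).

Next apply Lemma 3.3 with $z^h$, and with $(y,v)$ equal to $(x,u)$ or $(y_h,u_h)$. Since $\Phi$ converges in $H^1$, Lemma 3.1(b),(c) gives $\|\Phi-S\Phi\|_2=o(h)$, so $c_h(\Phi,\delta)\to0$. By Lemma 3.1(a), (3.5) and (2.3),
$$\Sigma_1\to\frac16\int\theta^2\big(B^{\mathrm T}H_x+(B')^{\mathrm T}z,\,u'\big)\,dt+\frac16\int\theta^2(\|x'\|^2-a)\,d\mu.$$
In $\Sigma_2$ write $v=u+(v-u)$, where $v-u$ tends to zero weakly in $H^1$ and uniformly. The mixed terms tend to zero by Lemma 3.1(a),(c). Part (d) then gives
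$$\Sigma_2\le-\frac16\int\theta^2\big((R(u-\bar u))',u'\big)\,dt-\frac\nu2|v-u|_h^2+o(1).$$
Adding and using (4.1), we obtain
$$\Sigma_1+\Sigma_2\le\frac{X+U+\kappa}6-\frac\nu2|v-u|_h^2+o(1). \tag{4.9}$$

*Step 2: slack in the control bound.* Averaging moves a control into the ball, and we now estimate the gain from moving it back. Suppose that $D_h\ge0$, $\|D_h\|_\infty\to0$, $\|D_h\|_1=O(h^2)$, and, for some $c_0>0$,
$$\liminf h^{-2}\int\psi D_h\,dt\ge c_0\int\theta^2\psi\|u'\|^2dt\qquad\text{for all }0\le\psi\in C^1. \tag{4.10}$$
Let $p_h=D_h(u+o(1))/(2r_u^2)$, with $o(1)$ uniform in $t$. We claim that, for both choices of $(y,v)$,
$$\mathcal L(\hat y,Sv+p_h,z^h)\le\mathcal L(\hat y,Sv,z^h)-\tfrac12c_0Uh^2+o(h^2). \tag{4.11}$$
Since $\|p_h\|_2^2=o(h^2)$, the difference of the two Lagrangians is
$$-\tfrac12\int\lambda^hD_h\,dt+o(h^2),\qquad\lambda^h=-(H_u(t,x,u,z^h),u)/r_u^2.$$

The functions $z^h$ need not converge uniformly, but they have the following property:
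$$\text{if }s_h\to t,\text{ then all cluster points of }z^h(s_h)\text{ lie on the segment }[z(t^-),z(t^+)]. \tag{4.12}$$
To prove it, choose $\varepsilon$ so that $t\pm\varepsilon$ are not atoms of $\mu$. Then $z^h(t-\varepsilon)\to z(t-\varepsilon)$. Up to $O(\varepsilon)+o(1)$, the increment $z^h(s_h)-z^h(t-\varepsilon)$ is $x(t)$ times a number between $0$ and $\mu^h([t-\varepsilon,t+\varepsilon])$. Now let $h\to0$ and then $\varepsilon\to0$. At $0$ and $T$ there are no atoms, and the same argument gives the one-sided limit of $z$.

Let $\psi\in C^1$ satisfy $0\le\psi\le\lambda$ almost everywhere. Since $H_u$ is affine in $z$, (4.12) implies $\lambda^h\ge\psi-o(1)$ uniformly. The nonnegative $BV$ function $\lambda$ is an almost everywhere limit of such functions $\psi$. Hence (4.10) gives (4.11).

To verify (4.10) below we use the variance $\Gamma(w)=S\|w\|^2-\|Sw\|^2\ge0$. It satisfies $\|\Gamma(w)\|_\infty\le Ch\|w'\|_2^2$ and
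$$h^{-2}\int\psi\,\Gamma(w)\,dt=2c_h(\psi w,w)-c_h(\psi,\|w\|^2)-h^{-2}\int\psi\|w-Sw\|^2dt.$$
In particular, $\|\Gamma(w)\|_1\le2h^2\|w'\|_2^2$. For $\psi\ge0$ the displayed expression is a nonnegative quadratic form in $w$. By Lemma 3.1(a),(c), its mixed term in $u$ and $e_h$ tends to zero, and
$$\liminf h^{-2}\int\psi\,\Gamma(u_h)\,dt\ge\lim h^{-2}\int\psi\,\Gamma(u)\,dt=\frac13\int\theta^2\psi\|u'\|^2dt. \tag{4.13}$$

*Step 3: the upper bound.* Put
$$D_h=\Gamma(u_h)+S(\beta\|u_h'\|^2),\qquad p_h=\frac{D_h\,Su_h}{2r_u^2}.$$
By (3.2), $\|Su_h\|^2\le r_u^2-D_h$. Since $(1-s)(1+s/2)^2\le1$ on $[0,1]$, we have $Su_h+p_h\in\mathcal K$. The norm bounds required of $D_h$ follow from Lemma 3.4. Moreover,
$$h^{-2}\int\psi\,S(\beta\|u_h'\|^2)\,dt=\frac16\int\theta_h^2\psi\|u_h'\|^2dt+o(1).$$
Weak lower semicontinuity and (4.13) give (4.10) with $c_0=\frac13+\frac16=\frac12$.

Let $Y_n$ be the values of $x_h$. By (3.4) and $g(Y_n)\le0$,
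$$g(\hat y_h)\le\gamma_h:=-\tfrac12\sum_n\Lambda_n\|Y_n-\hat y_h\|^2.$$
The weights (3.3), placed at $-1,0,1$, have variance $1/4$ for every $s$. Hence $h^{-2}\gamma_h\rightrightarrows-\theta^2\|x'\|^2/8$.

Apply (3.6) with $\Pi=I$ to $(\hat y_h,Su_h+p_h)$. Using (3.5), (3.9), (3.10), (4.8), (4.9) and (4.11), we find
$$\begin{aligned}
\frac{\mathcal J_*-\mathcal J_h}{h^2}&\le\mathcal E_0+\frac{X+U+\kappa}6-\frac U4-\frac X8-\frac\nu2|e_h|_h^2+o(1)\\
&=\mathcal E+\frac\kappa6-\frac\nu2|e_h|_h^2+o(1).
\end{aligned}\tag{4.14}$$

*Step 4: the lower bound.* Now put
$$D_h=i_h\Gamma(u)=\Gamma(u)-\beta\|(Su)'\|^2,\qquad p_h=\frac{i_h(D_h\,Su)}{2r_u^2},\qquad v_h=Su+p_h.$$
At the nodes $\|Su\|^2\le r_u^2-D_h$, so $v_h\in\mathcal K_h$. The nodal values of $D_h$ are nonnegative, so $p_h$ has the form required in Step 2. By (4.13) and Lemma 3.1(c), condition (4.10) holds with $c_0=\frac13-\frac16=\frac16$. Since $\|p_h\|_2=o(h)$, an inverse inequality gives $v_h\to u$ in $H^1$.

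By (3.4) there are probability measures $\pi_n$, supported within distance $h$ of $J_n$, such that $(P\hat w)|_{J_n}=\int w\,d\pi_n$ for all $w\in H^1$. In the interior of a uniform mesh, $\pi_n$ spreads the masses $\frac16,\frac23,\frac16$ evenly over $J_{n-1},J_n,J_{n+1}$, and so has variance $\frac5{12}h_n^2$. Write $\operatorname{Var}_n(w)=\int\|w-\int w\,d\pi_n\|^2d\pi_n$. Then
$$g(P\hat x)|_{J_n}=\int G\,d\pi_n-\tfrac12\operatorname{Var}_n(x),$$
and, as piecewise constant functions,
$$h^{-2}\operatorname{Var}_n(\mathrm{id})\rightrightarrows\tfrac5{12}\theta^2,\qquad h^{-2}\operatorname{Var}_n(x)\rightrightarrows\tfrac5{12}\theta^2\|x'\|^2.$$

Fix $\varepsilon\in(0,1)$ and finitely many ordinary touch points $\tau\in\Omega$, possibly none. By (4.3), they have disjoint neighborhoods on which $G(t)\le-\frac12(1-\varepsilon)|a(\tau)|(t-\tau)^2$. Choose a continuous $\chi\ge0$ with compact support in their union, whose maximum on each is $\chi(\tau)=\frac12(1-\varepsilon)|a(\tau)|$. Since $G\le0$ everywhere, for small $h$ and all $n$
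$$\int G\,d\pi_n\le-\chi(t_n)\operatorname{Var}_n(\mathrm{id}).$$
We may thus apply (3.6) with $\Pi=P$ to $(\hat x,v_h)$, taking $\gamma_h(0)=\gamma_h(T)=0$ and
$$\gamma_h|_{J_n}=-\chi(t_n)\operatorname{Var}_n(\mathrm{id})-\tfrac12\operatorname{Var}_n(x).$$
By (3.5), (3.9) with $\delta=0$, (4.8), (4.9) and (4.11),
$$\begin{aligned}
\frac{\mathcal J_h-\mathcal J_*}{h^2}&\le-\mathcal E_0+\frac{X+U+\kappa}6-\frac U{12}-\frac{5X}{24}-\frac5{12}\int\theta^2\chi\,d\mu+o(1)\\
&=-\mathcal E+\frac\kappa6-\frac5{12}\int\theta^2\chi\,d\mu+o(1).
\end{aligned}$$
Let $h\to0$, then $\varepsilon\to0$, and then exhaust the ordinary touch points. This gives the lower bound in (4.5), and (4.14) gives the upper bound.

*Step 5: the estimator.* Comparing (4.14) with the lower bound, we get $|e_h|_h^2\le2\kappa/(3\nu)+o(1)$. Since $i_hu\to u$ in $H^1$, Lemma 3.1(b) applied to $u_h-i_hu$ yields (4.7).

The terms with $H$ in (4.4) add up to $\Theta(y_h,u_h,z_h)=h^2\mathcal E_0+o(h^2)$. By (3.5), the term with $\sigma_h$ is
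$$\tfrac12\int P(\|y_h-x_h\|^2)\,\sigma_h\,dt=h^2X/24+o(h^2).$$
The functions $\lambda_h$ are uniformly bounded and converge to $\lambda$ in $L^2$. Hence $\theta_h^2\lambda_hu'$ converges in $L^2$, while $e_h'\rightharpoonup0$. Therefore
$$h^{-2}\eta_h=\mathcal E-\frac1{12}\int\theta_h^2\lambda_h\|e_h'\|^2dt+o(1). \tag{4.15}$$
By (4.12) and convexity of the norm, $\limsup\|\lambda_h\|_\infty\le\|\lambda\|_\infty$. By (4.7), the subtracted term thus lies between $0$ and $\|\lambda\|_\infty\kappa/\nu+o(1)$. Together with (4.5) this proves (4.6). □

**Corollary 4.3.** *Assume (A1)–(A3).*

*(a) Suppose that no multiplier has an atom at a touch point. Then $\mathcal E$ attains a minimum $\mathcal E_*$ over the multipliers, $u_h\to u$ in $H^1$, and along the whole sequence*
$$\mathcal J(x,u)-\mathcal J(x_h,u_h)=\eta_h+o(h^2)=\mathcal E_*h^2+o(h^2).$$
*If also $\mathcal E_*\neq0$, and $\mathcal J_{h/2}$ is the value on the uniformly bisected mesh, then*
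$$\frac{\eta_h}{\mathcal J_*-\mathcal J_h}\to1,\qquad\frac{\mathcal J_*-\mathcal J_{h/2}}{\mathcal J_*-\mathcal J_h}\to\frac14.$$

*(b) Suppose that the multiplier is unique and all touch points are ordinary. Then $\mathcal J_*-\mathcal J_h=\eta_h+o(h^2)$ if and only if $\mu$ has no atom at a touch point.*

*Proof.* (a) Here $\kappa=0$ for every multiplier, so each subsequence has a further subsequence along which $h^{-2}(\mathcal J_*-\mathcal J_h)$ and $h^{-2}\eta_h$ tend to the same value of $\mathcal E$, and $u_h\to u$ in $H^1$. In the linear case Step 3 applies with any fixed multiplier as $(z^h,\mu^h)$, so this value is the minimum. In the other case there is only one multiplier. The last limit follows because bisection leaves $\theta_h$ unchanged.

(b) Here $\kappa_0=\kappa$, and the lower bound in (4.6) is $\kappa/24-o(1)$. □

Thus, under the hypotheses of (a) with $\mathcal E_*\ne0$, saturation is a consequence and need not be assumed.

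**4.3. A computable bound for the remainder.** In the linear case the touch point term can be computed without locating the touch points. Let $\tilde u_h$ be the piecewise linear interpolant of $u_h$ on a uniform grid with $\lceil h^{-1/3}\rceil$ intervals. Let $\tilde\eta_h$ be (4.4) with $\tilde u_h'$ in place of $u_h'$. Let $a_h$ and $q_h$ be the expressions $a$ and $q$ evaluated at $(x_h,u_h,z_h)$, with $y_h'$ in place of $x'$. Define
$$\zeta_h=\sum_{n=1}^N\frac{h_n^2}6\int_{J_n}\Big((q_h,\tilde u_h')-\|\tilde u_h'\|_R^2-\lambda_h\|\tilde u_h'\|^2-a_h\sigma_h\Big)dt.$$

**Theorem 4.4.** *In the linear case, under (A1) and (A3),*
$$|\mathcal J(x,u)-\mathcal J(x_h,u_h)-\tilde\eta_h|\le\zeta_h+o(h^2).$$
*Along each subsequence as in Theorem 4.2, $h^{-2}\tilde\eta_h\to\mathcal E$ and $h^{-2}\zeta_h\to\kappa/6$.*

*Proof.* It suffices to argue along such a subsequence. By (2.2), convexity and $g(\hat y_h)\le0$,
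$$\mathcal J_*+\frac\nu2\|Su_h-u\|_2^2\le\mathcal L(\hat y_h,Su_h,z).$$
By (3.8)–(3.10) and Lemma 3.4, the right side is at most $\mathcal J_h+Ch^2$. By (4.5), it is then at most $\mathcal J_*+Ch^2$. As $\|u_h-Su_h\|_2\le Ch$, we obtain $\|u_h-u\|_2\le Ch$.

Interpolation with the $H^1$ bound gives $\|u_h-u\|_\infty\le Ch^{1/2}$. The coarse interpolant of $u_h-u$ therefore has derivative $O(h^{1/6})$, so $\tilde u_h'\to u'$ in $L^2$. Also $q_h\to q$ in $L^2$ and $a_h\to a$ uniformly. The limit of $h^{-2}\tilde\eta_h$ follows as in Step 5, and that of $h^{-2}\zeta_h$ from (3.5) and (4.1). Now apply (4.5). □

## 5. AN EXAMPLE

The position of an isolated active point relative to a grid is known to affect discretization errors in semi-infinite programming [16]. The following example shows that this effect fills the range allowed by Theorem 4.2 for ordinary touch points.

We shift the time interval to $[-1,1]$ and minimize $\frac12\int(u-3)^2dt$ subject to
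$$x'=-tu,\qquad x(\pm1)=0,\qquad|x|\le1,\qquad|u|\le4.$$
Slater's condition holds with the zero pair, and the cost is strictly convex in $u$, which determines $x$. Direct substitution in (2.2) gives the solution and its unique multiplier:
$$u=3-\tfrac32|t|,\qquad x=1-\tfrac32t^2+\tfrac12|t|^3,\qquad z=\tfrac32\operatorname{sign}t,\qquad\mu=3\delta_0.$$
Here $\mathcal J_*=3/4$, $\lambda=0$ and $\mathcal E=0$. The origin is an ordinary touch point with $a(0)=-3$. On uniform meshes $\kappa=\kappa_0=9$, and (4.15) gives $\eta_h=o(h^2)$. Theorem 4.2 therefore confines the cluster points of $h^{-2}(\mathcal J_*-\mathcal J_h)$ to $[3/8,3/2]$.

We compute $\mathcal J_h$ directly. The discrete solution is unique, hence even. Put $\varepsilon=h$ if $N$ is even and $\varepsilon=h/2$ if $N$ is odd. For an even control $v$ the state is $y(t)=\int_{|t|}^1sv\,ds$. The upper bound on the central element or elements becomes
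$$\int\psi v\,dt\le1,\qquad\psi(t)=\tfrac12|t|\min(1,|t|/\varepsilon).$$
Let $\psi_h$ be the $L^2$ projection of $\psi$ onto $\mathcal U_h$. Since $\|\psi-i_h\psi\|_2^2=O(h^3)$,
$$\int\psi\,dt=\tfrac12-\tfrac16\varepsilon^2,\qquad\|\psi_h\|_2^2=\tfrac16+O(h^3).$$
Under this constraint alone the minimizer is $v=3-(1-\varepsilon^2)\psi_h/(2\|\psi_h\|_2^2)$. By an inverse inequality it converges uniformly to $u$. For small $h$ we thus have $0<v<4$, so $y$ is nonnegative and decreasing in $|t|$, and all other constraints hold. Hence
$$\mathcal J_h=\frac{(1-\varepsilon^2)^2}{8\|\psi_h\|_2^2},\qquad
\mathcal J_*-\mathcal J_h=\begin{cases}\frac32h^2+O(h^3),&N\text{ even},\\[2pt]\frac38h^2+O(h^3),&N\text{ odd}.\end{cases}$$

Both bounds in (4.5) and (4.6) are attained. Moreover, bisecting a mesh with odd $N$ leaves $\varepsilon$ unchanged. Then $\mathcal J_{h/2}-\mathcal J_h=O(h^3)$, although the error is of exact order $h^2$. So saturation can fail in the presence of a touch point, and the difference of the two discrete values can miss the entire leading error.

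## 6. CONCLUSIONS

Under (A1)–(A3), the unknown weights and remainder of the dual weighted residual formula can be replaced by the explicit expression (4.4). At order $h^2$ the only discrepancy comes from atoms at touch points, and for linear dynamics it has a computable asymptotic bound. Each such atom enters with the square of the local step size, so its effect can be reduced by local refinement.

We give no rate for the $o(h^2)$ terms, so the estimates are not guaranteed bounds on a fixed mesh. They are also not claimed to be uniform as $\nu\to0$, the limit relevant to Fuller's problem in [12]. It remains open whether they extend to arbitrary meshes produced by an adaptive loop.
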